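\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{Col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal dense and sparse recovery with an arbitrary dense dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dense and sparse coding asks for a dense vector $x$ and an $s$-sparse vector $u\in\R^n$ from $m$ measurements $y=Ax+Bu$. Tasissa, Theodosis, Tolooshams and Ba showed that a convex program with Tikhonov and $\ell_1$ penalties recovers both. Their theorem requires $B$ to be built from $A$, and it confines $x$ to a subspace that is trivial when $B$ has full row rank. We remove both restrictions. Let $A$ be any fixed matrix, and let $B$ have independent, centered, bounded rows with a common covariance. We prove exact recovery with probability $1-\eps$ once
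$m-\rank A\ge C\mu\nu s\log((m+n)/\eps)$,
where $\mu$ is the coherence of the rows and $1/\nu$ is a restricted eigenvalue of their covariance. The dense signal is arbitrary, provided the weight of the $\ell_1$ penalty exceeds an explicit threshold. Examples show that both conditions are sharp up to constants. At this rate the restricted isometry property can fail, and eliminating $Ax$ destroys the independence on which earlier RIPless proofs rest.
\end{abstract}

\section{Introduction}

Many signals are sums of parts with different structure, such as the cartoon and the texture of an image \cite{MCA}. Tasissa, Theodosis, Tolooshams and Ba \cite{TTTB} studied the case in which one part is smooth and the other is sparse. Given dictionaries $A\in\R^{m\times p}$ and $B\in\R^{m\times n}$, a Tikhonov matrix $G$, and data $y=Ax^*+Bu^*$ with $u^*$ $s$-sparse, one solves
\begin{equation}\label{eq:program}
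\min_{x\in\R^p,\,u\in\R^n}\ J(x,u)=\|Gx\|_2^2+\lambda\|u\|_1
\quad\text{subject to}\quad y=Ax+Bu .
\end{equation}
Let $P$ be the orthogonal projection onto $\col(A)^\perp$, and let $r=m-\rank A$. The main theorem of that paper \cite[Theorem 7]{TTTB} gives exact recovery with probability $1-e^{-\beta}$ when $r\ge C\kappa_s\mu\beta^2s\log n$. Here $\mu$ is a coherence and $\kappa_s$ is a sparse condition number.

Two hypotheses limit its scope. First, $B$ is constructed from $A$ so that $PB$ contains $r$ independent rows. This excludes the natural model in which $B$ itself has independent rows, since the rows of $PB$ are then dependent in general. Second, $Gx^*$ must lie in $\ker(\mathcal P_{\col(B)^\perp}AG^\dagger)^\perp$. When $B$ has full row rank, as an overcomplete dictionary usually does, this forces $x^*=0$.

The purpose of this paper is to show that neither hypothesis is needed. For every $A$, program \eqref{eq:program} succeeds at the rate that is optimal for sparse recovery from $r$ independent measurements with no dense component. This holds even when $\col(A)$ occupies all but a vanishing fraction of the $m$ dimensions.

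\subsection{Organization of paper}
Earlier results are reviewed in \textbf{Section~\ref{sec:related}}. \textbf{Section~\ref{sec:background}} sets out the measurement model and the tools we cite. \textbf{Section~\ref{sec:analysis}} contains the main theorem, its proof and the lower bounds. \textbf{Section~\ref{sec:conclusion}} records what remains open.

\subsection{Notation}
For $S\subset\{1,\dots,n\}$, the space $\R^S$ consists of the vectors supported on $S$, and $h_S$ is the projection of $h$ onto it. The matrix $B_S$ consists of the columns of $B$ indexed by $S$, and $b_1,\dots,b_m\in\R^n$ are the rows of $B$. The coordinate projection of $\R^m$ onto an index set $I$ is $D_I$. We write $e_i$ for the standard basis vectors, $M^\dagger$ for the pseudoinverse, and $\|h\|_\Sigma=(h^T\Sigma h)^{1/2}$. The entries of $\zeta=(\zeta_i)$ are independent uniform signs. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. Throughout,
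\[
0<\eps\le\tfrac12,\qquad L=\log\frac{m+n}{\eps}\ge\log4 .
\]

\section{Related work}\label{sec:related}

\subsection{Smooth and sparse decompositions}
The closest result is \cite[Theorem 7]{TTTB}, described above. Debarre, Aziznejad and Unser \cite{DAU} describe the form of the solutions of continuous problems with a sparse and a quadratic penalty. Sharp thresholds for convex demixing are known under random rotations \cite{MT} and for Gaussian measurements \cite{FM}. Those arguments rely on rotation invariance, which structured rows lack.

\subsection{Partial sparse recovery}
Without the quadratic term, \eqref{eq:program} is $\ell_1$ minimization with a partly known support \cite{VL}. Bandeira, Scheinberg and Vicente \cite{BSV} characterize its uniform success by a null space property of $PB$. It then remains to decide when a given random model has such a property.

\subsection{RIPless compressive sensing}
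When $A=0$, a fixed sparse vector can be recovered from order $\mu s\log n$ isotropic rows \cite{CRT,CP}. Kueng and Gross \cite{KG} proved the anisotropic bound that is used in \cite{TTTB}. The proofs in \cite{CP,KG} follow the golfing scheme of Gross \cite{Gross}, which consumes about $\log s$ independent batches of rows. The row space of $PB$ need not contain such batches, because every vector in it may involve almost all the rows of $B$.

Uniform guarantees, such as those of Rudelson and Zhou \cite{RZ}, cost extra logarithmic factors. Some loss is unavoidable. Over a wide range of $s$, a randomly subsampled Walsh matrix needs order $s\log s\log(n/s)$ rows to have the restricted isometry property (RIP) \cite{BLLMR}.

\subsection{Products of fixed and random matrices}
Kasiviswanathan and Rudelson \cite{KR} prove the RIP for a fixed matrix of large stable rank times a random matrix, for instance one with independent subgaussian columns. Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY} treat independent subgaussian rows. For Fourier-type rows the subgaussian constant on $s$-sparse vectors is close to $\sqrt s$, so that route gives a bound roughly quadratic in $s$. Nelson, Price and Wootters \cite{NPW} obtain the RIP, with extra logarithmic factors, for randomly signed sums of disjoint groups of Fourier rows. We know of no earlier bound of order $s\log n$ for bounded rows and a general $P$.

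\subsection{Contribution}
Theorem~\ref{thm:main} gives that bound. Its dependence on $\log(1/\eps)$ is additive, and it covers every dense signal. Proposition~\ref{prop:sharp} shows that neither of its two conditions can be improved in general by more than a constant factor.

The proof adapts several known ideas: golfing \cite{Gross}, decoupling by random subsets \cite{BT}, chaining \cite{RV,KMR}, leave-one-out stability \cite{BE,EK}, and Talagrand's inequality \cite{Tal}. The gradual removal of a regularization parameter is modeled on proofs of local laws for random matrices \cite{EY}. What is new is the way they are joined into a closed loop that needs only a bounded number of golfing steps.

\section{Technical background}\label{sec:background}

\subsection{Structured random matrices}

\begin{definition}
A random matrix $B\in\R^{m\times n}$ is a $(\mu,\Sigma)$-ensemble if its rows are independent and satisfy
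\[
\E b_i=0,\qquad \E b_ib_i^T=\Sigma,\qquad \|b_i\|_\infty^2\le\mu\quad\text{almost surely}.
\]
\end{definition}
The entries within a row may be dependent in any way. The next quantity is a version of the restricted eigenvalue of \cite{BRT}.

\begin{definition}
For a set $S$ of size $s\ge1$ and a number $c>0$, let $\nu(S,c)$ be the least $\nu$ such that $\|h_S\|_2^2\le\nu\|h\|_\Sigma^2$ whenever $\|h_{S^c}\|_1\le c\sqrt s\,\|h_S\|_2$.
\end{definition}
If $\Sigma$ is invertible, then $\nu(S,c)\le\|(\Sigma^{-1})_{SS}\|\le1/\lambda_{\min}(\Sigma)$ for every $c$. For isotropic rows $\nu=1$. The product $\mu\nu$ does not change when $B$ is rescaled.

\subsection{Probabilistic and geometric tools}

\begin{theorem}[Talagrand {\cite[Theorem 4.1.1]{Tal}}]\label{thm:tal}
Let $X=(X_1,\dots,X_m)$ have independent coordinates with finite ranges, and let $\mathcal B$ be a nonempty set of outcomes. Let $d(X,\mathcal B)^2$ be the minimum, over probability measures $Q$ on $\mathcal B$, of $\sum_iQ\{Y:Y_i\ne X_i\}^2$. Then
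\[
\Prob(X\in\mathcal B)\,\Prob\big(d(X,\mathcal B)\ge t\big)\le e^{-t^2/4}\qquad(t\ge0).
\]
\end{theorem}

For a bounded subset $T$ of a normed space, let $\mathcal N(T,t)$ be its covering number at radius $t$, and let $\mathcal I(T)=\int_0^\infty\sqrt{\log\mathcal N(T,t)}\,dt$.

\begin{theorem}[Krahmer, Mendelson and Rauhut {\cite[Theorem 1.4 and (2.1)]{KMR}}]\label{thm:kmr}
If $\mathcal M=-\mathcal M$ is a bounded set of matrices, equipped with the operator norm, then
\[
\E\sup_{M\in\mathcal M}\|M\zeta\|_2\lesssim\sup_{M\in\mathcal M}\|M\|_F+\mathcal I(\mathcal M).
\]
\end{theorem}

We use symmetrization, Hoeffding's inequality and Dudley's entropy bound in their usual forms \cite{LT}. We also use the Hoffmann-J{\o}rgensen inequality \cite[Theorem 6.20]{LT}: if $Z$ is the norm of a sum of independent centered vectors of norm at most one, then $(\E Z^4)^{1/4}\lesssim\E Z+1$. Finally, for $1<\gamma\le2$ the function $\Phi=\frac12\|\cdot\|_\gamma^2$ is differentiable and satisfies \cite{BCL}
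\begin{equation}\label{eq:bcl}
\ip{\nabla\Phi(h)-\nabla\Phi(h')}{h-h'}\ge(\gamma-1)\|h-h'\|_\gamma^2 .
\end{equation}

\section{Theoretical analysis}\label{sec:analysis}

The matrices $A$ and $G$ and the pair $(x^*,u^*)$ are fixed. If they are random and independent of $B$, the results apply after conditioning. Let $S$ be the support of $u^*$, let $s=|S|\ge1$, and let $\sigma=\sgn(u^*)\in\R^S$.

\subsection{Feasibility problem}

Adding a vector of $\ker A$ to $x^*$ preserves feasibility. So $(x^*,u^*)$ can solve \eqref{eq:program} only if $G^TGx^*\perp\ker A$. We call such an $x^*$ \emph{admissible}. Every dense signal in $\col(A)$ has an admissible coefficient vector, namely one that minimizes $\|Gx\|_2$. For admissible $x^*$, put
\[
w^*=2(A^T)^\dagger G^TGx^*,\qquad\text{so that}\qquad A^Tw^*=2G^TGx^* .
\]

\begin{lemma}\label{lem:det}
If $A^Tw=2G^TGx^*$, then for all $d\in\R^p$ and $h\in\R^n$,
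\[
J(x^*+d,u^*+h)-J(x^*,u^*)\ge\|Gd\|_2^2+\ip{w}{Ad}+\lambda\big(\ip{\sigma}{h}+\|h_{S^c}\|_1\big).
\]
\end{lemma}
\begin{proof}
The quadratic term changes by $2\ip{G^TGx^*}{d}+\|Gd\|_2^2$. For $j\in S$ we have $|u_j^*+h_j|\ge|u_j^*|+\sigma_jh_j$, and for $j\notin S$ we have $|u_j^*+h_j|=|h_j|$.
\end{proof}

\subsection{Dense and sparse recovery via convex optimization}

The following is the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_1\ge1$ with the following property. Let $A$ and $G$ be arbitrary, let $x^*$ be admissible, and let $B$ be a $(\mu,\Sigma)$-ensemble. Put $y=Ax^*+Bu^*$, $r=m-\rank A$ and $\nu=\nu(S,C_0)$. Suppose that
\begin{equation}\label{eq:rate}
r\ge C_0\,\mu\nu s\log\frac{m+n}{\eps}.
\end{equation}
Then, with probability at least $1-\eps$, simultaneously for all $\lambda>0$ such that
\begin{equation}\label{eq:lambda}
\lambda\ge4C_1\sqrt{\mu L}\,\|w^*\|_2,
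\end{equation}
the minimizers of \eqref{eq:program} are exactly the pairs $(x^*+d,u^*)$ with $d\in\ker A\cap\ker G$. In particular, if $G$ has full column rank, then $(x^*,u^*)$ is the unique minimizer.
\end{theorem}

It follows from a statement about the projected matrix $PB$, which is proved in Section~\ref{sec:projected}.

\begin{theorem}\label{thm:key}
There are absolute constants $C_0,C_1\ge1$ with the following property. Let $B$ be a $(\mu,\Sigma)$-ensemble, let $w\in\R^m$ be fixed, and let $P$ be any fixed orthogonal projection whose rank $r$ satisfies \eqref{eq:rate}. Put
\[
V(h)=\frac{\|PBh\|_2}{\sqrt{\mu L}}+\|h_{S^c}\|_1 .
\]
With probability at least $1-\eps$, every $h\in\R^n$ satisfies
\begin{equation}\label{eq:key}
|\ip{\sigma}{h}|\le\tfrac14V(h),\qquad
\|h_S\|_2\le\tfrac14V(h),\qquad
|\ip{w}{Bh}|\le C_1\sqrt{\mu L}\,\|w\|_2V(h).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
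Work on the event \eqref{eq:key}, with $w=w^*$ and with $P$ the projection onto $\col(A)^\perp$.

\noindent\textbf{1. Growth of the objective.}
Given $d$ and $h$, put $f=Ad+Bh$. Then $PBh=Pf$, so $V(h)\le\|f\|_2/\sqrt{\mu L}+\|h_{S^c}\|_1$. By \eqref{eq:lambda} and \eqref{eq:key},
\[
\ip{w^*}{Ad}=\ip{w^*}{f}-\ip{w^*}{Bh}\ge-\frac{\lambda\|f\|_2}{4\sqrt{\mu L}}-\frac\lambda4V(h).
\]
Lemma~\ref{lem:det} and the first inequality in \eqref{eq:key} now give
\begin{equation}\label{eq:growth}
J(x^*+d,u^*+h)-J(x^*,u^*)\ge\|Gd\|_2^2+\frac\lambda2\|h_{S^c}\|_1-\frac{3\lambda\|f\|_2}{4\sqrt{\mu L}} .
\end{equation}

\noindent\textbf{2. Uniqueness.}
A feasible pair has $f=0$, so $(x^*,u^*)$ is a minimizer, and every minimizer has $Gd=0$ and $h_{S^c}=0$. Then $V(h)=0$, so $h_S=0$ by \eqref{eq:key}, and finally $Ad=-Bh=0$. Conversely, adding $d\in\ker A\cap\ker G$ changes neither the constraint nor the objective.
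\end{proof}

\begin{remark}
Suppose that $y$ carries noise of norm at most $\eta$, and that the constraint is relaxed to $\|y-Ax-Bu\|_2\le\eta$. Then $\|f\|_2\le2\eta$. On the same event, \eqref{eq:growth} and \eqref{eq:key} show that every minimizer $(\hat x,\hat u)$ obeys
\[
\|\hat u-u^*\|_2\le\frac{5\eta}{\sqrt{\mu L}},\qquad
\|G(\hat x-x^*)\|_2^2\le\frac{3\lambda\eta}{2\sqrt{\mu L}} .
\]
\end{remark}

\subsection{Analysis of the projected matrix}\label{sec:projected}

\textbf{Proof strategy:}
Each inequality in \eqref{eq:key} is controlled by the dual norm of a few vectors. We add a ridge term of size $\tau$ to the primal norm and prove three implications.
\begin{enumerate}
\item If every possible row of $B$ and every row of $PB$ has small dual norm, then a leave-one-out argument bounds the dual norm of any vector in $\R^S$ that ignores one block of rows. This bound loses a factor $L^3$ (Lemma~\ref{lem:loo}).
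\item Six golfing steps remove the loss, with probability $1/2$ (Lemma~\ref{lem:golf}).
\item Talagrand's inequality raises the probability and returns the hypothesis of the first step with a better constant (Lemma~\ref{lem:amp}).
\end{enumerate}
The better constant allows us to halve $\tau$ and repeat until the ridge term is negligible.

\medskip\noindent\textbf{Normalization:}
Rescale $B$ so that $\mu=1$. Let $\delta\in(0,1/4]$ be a small absolute constant, to be fixed at the end. The constants hidden in $\lesssim$ and the constants $C_2,C_3,C_4$ below depend on neither $\delta$ nor $\tau$. Put
\[
C_0=\delta^{-4},\qquad \theta=\frac{\delta^2}{\sqrt L},\qquad \alpha=\frac{\theta}{\sqrt s},\qquad K=\frac{\sqrt L}{\delta}.
\]
Every $h\in\R^n$ satisfies
\begin{equation}\label{eq:pop}
\|h_S\|_2\le\alpha W(h),\qquad\text{where}\quad W(h)=\sqrt r\,\|h\|_\Sigma+\sqrt L\,\|h_{S^c}\|_1 .
\end{equation}
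Indeed, if $\|h_{S^c}\|_1\le C_0\sqrt s\|h_S\|_2$, then the first term of $W$ suffices, because \eqref{eq:rate} says that $\sqrt\nu\le\alpha\sqrt r$. Otherwise the second term suffices. Taking $h=e_j$ with $j\in S$ gives $\alpha^2r\ge1$. Hence $\alpha^2\ge1/m$ and $r\ge256$.

Let $\pi_i=P_{ii}=\|Pe_i\|_2^2\in[0,1]$, so that $\sum_i\pi_i=r$. Cut $\{1,\dots,m\}$ where the partial sums of the $\pi_i$ cross multiples of $r/13$. This gives \emph{blocks} $I_1,\dots,I_{13}$ with
\[
r_a:=\sum_{i\in I_a}\pi_i\ge\frac r{13}-1\ge\frac r{14}.
\]
We abbreviate $D_{I_a}$ to $D_a$.

\medskip\noindent\textbf{Reduction to finitely many outcomes:}
The matrices that violate \eqref{eq:key} form an open set. Let $\varphi(b)$ be the probability of this set when the first row is set equal to $b$. The mean of $(b_1,b_1b_1^T,\varphi(b_1))$ lies in the convex hull of the values of this map on $[-1,1]^n$. By Carath\'eodory's theorem, some law with at most $(n+1)^2$ atoms in $[-1,1]^n$ gives the same mean (this is Richter's argument \cite{Richter}). Replace the law of $b_1$ by it, and then treat the other rows in turn. The hypotheses and the failure probability are unchanged.

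We may therefore assume that all rows take values in a fixed set $\mathcal X\subset[-1,1]^n$ with $|\mathcal X|\le(m+n)^3$. Put
\[
z(h)=\max_{b\in\mathcal X}|\ip bh|,\qquad\text{so that}\qquad\|h\|_\Sigma\le z(h)\le\|h\|_1 .
\]

\medskip\noindent\textbf{Regularized norms:}
Let $\gamma=1+1/L$, so that $\|h\|_\gamma\le\|h\|_1\le3\|h\|_\gamma$ on $\R^n$. For $\tau>0$, define a random norm and its dual by
\[
\rho_\tau(h)^2=\|PBh\|_2^2+K^2\|h_{S^c}\|_\gamma^2+\tau^2\|h_S\|_2^2,
\qquad N_\tau(v)=\max_{\rho_\tau(h)\le1}\ip vh .
\]
We omit $\tau$ when it is fixed. For all $\eta\in\R^m$ and $v\in\R^n$,
\begin{equation}\label{eq:N}
N(B^TP\eta)\le\|P\eta\|_2,\quad
N(v_{S^c})\le\frac{3\|v\|_\infty}{K},\quad
N_\tau(v_S)\le\frac{\|v_S\|_2}{\tau},\quad
N_{\tau/2}\le2N_\tau .
\end{equation}
Let $\mathcal G_\tau(c)$ be the event that
\[
N_\tau(b)\le\frac{c}{\sqrt L}\ \text{ for all }b\in\mathcal X
\qquad\text{and}\qquad
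N_\tau(B^TPe_i)\le c\sqrt{\pi_i}\ \text{ for all }i .
\]

The first lemma is a crude upper bound, obtained by the method of \cite{RV,KMR}.

\begin{lemma}\label{lem:upper}
Let $\mathcal H=\{h:\|h\|_\Sigma\le r^{-1/2},\ \|h\|_1\le1\}$ and $\Omega_a=\sup_{h\in\mathcal H}\|PD_aBh\|_2$. Then $(\E\Omega_a^4)^{1/4}\lesssim L^2$.
\end{lemma}
\begin{proof}
For each outcome, $B\mathcal H$ lies in the convex hull of $2n$ points of $[-1,1]^m$. Equip it with the $\ell_\infty$ norm, and let $0<t\le1$. By Hoeffding's inequality, each point of the hull is within $t/2$ of an average of $O(t^{-2}\log 2m)$ of those points (Maurey's method). Hence $\log\mathcal N(B\mathcal H,t)\lesssim L^2/t^2$. A volume estimate gives $\log\mathcal N(B\mathcal H,t)\le m\log(3/t)$. Using the second bound for $t\le m^{-1/2}$ and the first for larger $t$, we get $\mathcal I(B\mathcal H)\lesssim L^2$.

Let $Z^2=\sup_{\mathcal H}\sum_i\pi_i\ip{b_i}{h}^2$. Given $B$, the process $\sum_i\zeta_i\pi_i\ip{b_i}h^2$ has subgaussian increments with respect to $2Z\|B(h-h')\|_\infty$. Symmetrization and Dudley's bound give $\E Z^2\le1+CL^2\E Z$. Therefore $\E Z\lesssim L^2$.

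The matrices $M_h=PD_a\diag(Bh)$, $h\in\mathcal H$, satisfy $\|M_h\|_F\le Z$ and $\|M_h-M_{h'}\|\le\|B(h-h')\|_\infty$. Symmetrization and Theorem~\ref{thm:kmr} give
\[
\E\Omega_a\le2\E\sup_{\mathcal H}\|M_h\zeta\|_2\lesssim L^2 .
\]
Finally, $\Omega_a$ is the supremum norm on $\mathcal H$ of the sum of the independent centered maps $h\mapsto\ip{b_i}hPe_i$, $i\in I_a$. Each has norm at most one, so the Hoffmann-J{\o}rgensen inequality applies.
\end{proof}

\begin{lemma}\label{lem:loo}
There is an absolute constant $C_2\ge1$ such that the following holds. If $\tau\ge1$ and $\Prob(\mathcal G_\tau(1/4))\ge1-e^{-3L}$, then
\begin{equation}\label{eq:weak}
\begin{gathered}
\E N_\tau(q)^2\le C_2\alpha^2L^6\quad\text{for every random $q\in\R^S$ with $\|q\|_2\le1$}\\
\text{that is determined by the rows in at most $12$ blocks.}
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let $I_a$ be a block on which $q$ does not depend. Put $F=\frac12\rho^2$, and let $h$ be the unique maximizer of $\ip q{\cdot}-F$. Then
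\[
\nabla F(h)=q,\qquad\rho(h)=N(q),\qquad\ip qh=N(q)^2 .
\]
Put $\xi=PBh$, so that $\|\xi\|_2\le N(q)$.

\noindent\textbf{1. Deleting one row.}
Fix $i\in I_a$ with $\pi_i>0$. Let $B^0=B-e_ib_i^T$, and let $F^0$ and $h^0$ be the corresponding function and maximizer, for the same $q$. Define
\[
\Delta=h-h^0,\quad
\xi^0=(PB^0h^0)_i,\quad
\beta=\ip{b_i}{h^0},\quad
\omega=\ip{b_i}{\Delta},\quad
\phi=\frac{(PB\Delta)_i}{\sqrt{\pi_i}},\quad
\psi=\sqrt{\pi_i}\,\beta+\phi .
\]
Then $\xi_i=\xi^0+\sqrt{\pi_i}\,\psi$. Since $\nabla F(h)=q=\nabla F^0(h^0)$,
\[
\nabla F(h^0)-\nabla F(h)=B^TPBh^0-(B^0)^TPB^0h^0=\beta B^TPe_i+\xi^0b_i .
\]
Hence
\[
\Gamma:=\ip{\nabla F(h)-\nabla F(h^0)}{\Delta}=-(\psi-\phi)\phi-\xi^0\omega .
\]
Consider $X=\xi_i\ip{b_i}h-\xi^0\beta$. We have $X=\xi_i\omega+\psi(\psi-\phi)$, and the formula for $\Gamma$ turns this into
\begin{equation}\label{eq:X}
X=\psi^2+(\Gamma-\phi^2)+(2\xi_i-\sqrt{\pi_i}\,\psi)\,\omega .
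\end{equation}

\noindent\textbf{2. A lower bound on the good event.}
Put $R=\rho(\Delta)^2/L$. On $\mathcal G_\tau(1/4)$,
\[
\phi^2\le\frac{LR}{16},\qquad
\max\{\omega^2,\|\Delta\|_\Sigma^2\}\le z(\Delta)^2\le\frac R{16}.
\]
By \eqref{eq:bcl},
\[
\Gamma\ge\|PB\Delta\|_2^2+\frac{K^2}{L}\|\Delta_{S^c}\|_\gamma^2+\tau^2\|\Delta_S\|_2^2 .
\]
Also $\phi^2\le\|PB\Delta\|_2^2$, because $Pe_i/\sqrt{\pi_i}$ is a unit vector. Therefore
\[
\Gamma-\phi^2\ge\frac{\rho(\Delta)^2-\phi^2}{L}\ge\frac{15}{16}R .
\]
The last term of \eqref{eq:X} is at least $-\xi_i^2-\frac12\psi^2-\frac32\omega^2$. It follows that $X+\xi_i^2\ge\frac12(\psi^2+R)$. Since $\pi_i\beta^2\le2\psi^2+2\phi^2$, we obtain
\begin{equation}\label{eq:point}
\pi_i\big(\beta^2+\|\Delta\|_\Sigma^2\big)\le2L(\psi^2+R)\le4L\,(X+\xi_i^2)
\qquad\text{on }\mathcal G_\tau(1/4).
\end{equation}

\noindent\textbf{3. Averaging.}
Since $\tau\ge1$ and $\|q\|_2\le1$, \eqref{eq:N} gives $\rho(h)\le1$. The same holds for $h^0$ in the norm defined by $B^0$. So $|\xi_i|,|\xi^0|\le1$ and $\|h\|_1,\|h^0\|_1\le4\sqrt n$ for every outcome. The two outer expressions in \eqref{eq:point} are therefore always $O(Ln)$ in absolute value.

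The pair $(h^0,\xi^0)$ is independent of $b_i$, so $\E\xi^0\beta=0$ and $\E\beta^2=\E\|h^0\|_\Sigma^2$. Taking expectations in \eqref{eq:point} gives
\[
\pi_i\E\|h\|_\Sigma^2\le8L\,\E\big[\xi_i\ip{b_i}h+\xi_i^2\big]+CLne^{-3L}.
\]
This also holds when $\pi_i=0$, since then $\xi_i=0$. Now sum over $i\in I_a$. We have $\sum_{i\in I_a}\xi_i\ip{b_i}h=\ip{\xi}{PD_aBh}$ and $mne^{-3L}\le1/m\le\alpha^2$. Also $\sqrt L\|h_{S^c}\|_1\le3N(q)$. Writing $W=W(h)$, we find
\[
\E W^2\lesssim L\,\E\big[N(q)\|PD_aBh\|_2+N(q)^2\big]+L\alpha^2 .
\]
By \eqref{eq:pop}, $N(q)^2=\ip qh\le\alpha W$ and $\|h\|_1\le\theta W+\|h_{S^c}\|_1\le2W$. Thus $h\in2W\mathcal H$ and $\|PD_aBh\|_2\le2\Omega_aW$. Put $t=(\E W^2)^{1/2}/\alpha$. H\"older's inequality and Lemma~\ref{lem:upper} give
\[
t^2\lesssim L^3t^{3/2}+Lt+L .
\]
Hence $t\lesssim L^6$, and $\E N(q)^2\le\alpha\E W\lesssim\alpha^2L^6$.
\end{proof}

A golfing step normally leaves a residual that is independent of the unused rows. Here the residual involves every block. We split it by blocks and correct each piece separately.

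\begin{lemma}\label{lem:golf}
There is an absolute constant $C_3$ such that, if \eqref{eq:weak} holds, then for all fixed $q\in\R^S$ and $v\in\R^m$,
\[
\Prob\Big(N_\tau(q+B^Tv)\le C_3\big(\alpha\|q\|_2+\delta\|v\|_2\big)\Big)\ge\frac12 .
\]
\end{lemma}
\begin{proof}
For a fixed $v\in\R^m$, orthogonality and Hoeffding's inequality give
\begin{equation}\label{eq:basic}
\E\Big\|\Big(\sum_iv_ib_i\Big)_S\Big\|_2^2\le s\|v\|_2^2,\qquad
\E\Big\|\sum_iv_ib_i\Big\|_\infty\lesssim\sqrt L\,\|v\|_2 .
\end{equation}
The same bounds hold for $\sum_i\zeta_iv_ib_i$ when the rows are fixed. Let $\mathcal E_c$ be the event, determined by block $c$, that
\[
\|PD_cB_S\|_F^2\le Csr
\qquad\text{and}\qquad
|(PD_cB)_{ij}|\le C\sqrt{L\pi_i}\quad\text{for all }i,j .
\]
By the inequalities of Markov and Hoeffding, $\mathcal E=\bigcap_c\mathcal E_c$ has probability at least $0.9$ when $C$ is a large absolute constant.

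Let $n_k$ be the least number such that
\[
\E[1_{\mathcal E}N(q)]\le n_k\,\alpha\,(\E\|q\|_2^2)^{1/2}
\]
for every random $q\in\R^S$ determined by at most $k$ blocks. Applying \eqref{eq:weak} to $q/\|q\|_2$ and using Cauchy--Schwarz gives $n_{12}\lesssim L^3$.

\noindent\textbf{1. One golfing step.}
Let $q$ be determined by a set $U$ of at most $k\le10$ blocks, and choose $a\notin U$. Write $\E'$ for expectation conditional on the blocks in $U$. By \eqref{eq:pop}, $\ip qh\le\alpha\|q\|_2W(h)$ for all $h$. The right side is the support function of the compact convex set of vectors $\Sigma g+f$ with
\[
\|g\|_\Sigma\le\alpha\sqrt r\,\|q\|_2,\qquad f\in\R^{S^c},\qquad\|f\|_\infty\le\alpha\sqrt L\,\|q\|_2 .
\]
So $q=\Sigma g+f$ for such a pair, which we choose as a function of $q$. Put
\[
\eta=\frac{D_aBg}{r_a},\qquad v^c=B^TD_cP\eta-1_{\{c=a\}}\Sigma g\qquad(1\le c\le13).
\]
Then $q=f+B^TP\eta-\sum_cv^c$, and \eqref{eq:N} yields
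\begin{equation}\label{eq:step}
N(q)\le3\alpha\|q\|_2+\|P\eta\|_2+\sum_c\Big(N(v^c_S)+\frac{3\|v^c\|_\infty}{\sqrt L}\Big).
\end{equation}
Conditionally on the blocks in $U$, the $\eta_i$ are independent and centered, with $\E'\eta_i^2\lesssim\alpha^2\|q\|_2^2/r$. Hence, for every fixed index set $T$,
\begin{equation}\label{eq:eta}
\E'\|PD_T\eta\|_2^2\le\sum_i\pi_i\E'\eta_i^2\lesssim\alpha^2\|q\|_2^2 .
\end{equation}

\noindent\textbf{2. The residuals.}
We claim that
\begin{equation}\label{eq:res}
\E'\big[1_{\mathcal E_c}\|v^c_S\|_2^2\big]\lesssim\theta^2\|q\|_2^2,\qquad
\E'\big[1_{\mathcal E_c}\|v^c\|_\infty\big]\lesssim
\begin{cases}\sqrt L\,\alpha\|q\|_2,&c\notin U,\\ L\,\alpha\|q\|_2,&c\in U.\end{cases}
\end{equation}

If $c\notin U\cup\{a\}$, then $v^c=\sum_{i\in I_c}(P\eta)_ib_i$, and block $c$ is independent of $\eta$. The claim follows from \eqref{eq:basic} and \eqref{eq:eta}.

Suppose that $c=a$. If $T$ is a uniformly random subset of $\{1,\dots,m\}$, then $P=\diag(\pi_i)+4\E_TD_TPD_{T^c}$. Also $\sum_i\pi_i\E'\eta_ib_i=\Sigma g$. Therefore
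\[
v^a=\sum_{i\in I_a}\pi_i\big(\eta_ib_i-\E'\eta_ib_i\big)+4\,\E_T\sum_{i\in I_a\cap T}(PD_{T^c}\eta)_i\,b_i .
\]
For the first sum, symmetrize, apply \eqref{eq:basic} to the signs, and use $\pi_i^2\le\pi_i$ together with \eqref{eq:eta}. In the second sum, for each $T$ the coefficients are independent of the rows in $I_a\cap T$. So \eqref{eq:basic} and \eqref{eq:eta} apply again, and Jensen's inequality handles the average over $T$.

If $c\in U$, then $v^c=\sum_{i\in I_a}\eta_i\,B^TD_cPe_i$. The vectors $B^TD_cPe_i$ are the rows of $PD_cB$, and they are fixed under $\E'$. On $\mathcal E_c$,
\[
\E'\|v^c_S\|_2^2\lesssim\frac{\alpha^2\|q\|_2^2}{r}\|PD_cB_S\|_F^2\lesssim\theta^2\|q\|_2^2 .
\]
On the same event, symmetrization and Hoeffding's inequality give
\[
\E'\|v^c\|_\infty\lesssim\sqrt L\;\E'\Big(L\sum_i\pi_i\eta_i^2\Big)^{1/2}\lesssim L\alpha\|q\|_2 .
\]
This proves \eqref{eq:res}.

\noindent\textbf{3. Iteration.}
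The vector $1_{\mathcal E_c}v^c_S$ is determined by the blocks in $U\cup\{a,c\}$, and it equals $v^c_S$ on $\mathcal E$. Thus \eqref{eq:step}--\eqref{eq:res} give
\[
n_k\lesssim\sqrt L+\theta n_{k+2}\quad(k\le10),\qquad n_0\lesssim1+\theta n_2 .
\]
The second bound uses the fact that $U$ is empty when $k=0$. Since $\theta\le L^{-1/2}$ and $n_{12}\lesssim L^3$, five steps give $n_2\lesssim\sqrt L$, and the sixth gives $n_0\lesssim1$.

Finally, for fixed $v$, the vector $(B^TD_cv)_S$ is determined by one block. By \eqref{eq:N} and \eqref{eq:basic},
\[
\E[1_{\mathcal E}N(B^Tv)]\lesssim\frac{\sqrt L}{K}\|v\|_2+n_2\alpha\sqrt s\,\|v\|_2\lesssim\delta\|v\|_2 .
\]
The lemma follows from Markov's inequality and $\Prob(\mathcal E)\ge0.9$.
\end{proof}

\begin{lemma}\label{lem:amp}
There is an absolute constant $C_4\ge1$ such that the following holds. Suppose that \eqref{eq:weak} holds and that $24C_3\delta^2\le1$. Then, with probability at least $1-e^{-3L}$, the event $\mathcal G_\tau(C_4\delta)$ occurs and
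\begin{equation}\label{eq:strong}
N_\tau(\sigma)\le C_4\theta,\qquad
\max_{j\in S}N_\tau(e_j)\le C_4\alpha,\qquad
N_\tau(B^Tw)\le C_4\delta\|w\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
\textbf{1. One pair $(q,v)$.}
Fix $q\in\R^S$, $v\in\R^m$ and $t>0$. Put
\[
\kappa=C_3(\alpha\|q\|_2+\delta\|v\|_2),\qquad
Y_B(h)=\ip qh+\ip v{Bh}-\kappa\rho(h).
\]
We show that, with probability at least $1-2e^{-t^2/4}$,
\begin{equation}\label{eq:one}
Y_B(h)\le2t(\kappa+\|v\|_2)\,z(h)\qquad\text{for all }h .
\end{equation}
Let $\mathcal B$ be the set of outcomes for which this fails. By homogeneity, each $B\in\mathcal B$ has a witness $h_B$ with $z(h_B)\le1$ and $Y_B(h_B)>2t(\kappa+\|v\|_2)$.

Suppose that $\Prob(\mathcal B)>2e^{-t^2/4}$. By Theorem~\ref{thm:tal}, applied to the rows, $\Prob(d(B,\mathcal B)<t)>1/2$. By Lemma~\ref{lem:golf}, some outcome $B'$ then has both $d(B',\mathcal B)<t$ and $Y_{B'}\le0$ everywhere. Choose a probability measure $Q$ on $\mathcal B$ with $\sum_iQ\{b_i\ne b_i'\}^2\le t^2$, and average the witnesses:
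\[
\bar h=\int h_B\,dQ,\qquad f=B'\bar h-\int Bh_B\,dQ .
\]
Then $|f_i|=|\int\ip{b_i'-b_i}{h_B}\,dQ|\le2Q\{b_i\ne b_i'\}$, so $\|f\|_2\le2t$. Now $Y_B(h)$ is a fixed concave function of the pair $(Bh,h)$, and it is $(\kappa+\|v\|_2)$-Lipschitz in the first component. By Jensen's inequality,
\[
Y_{B'}(\bar h)\ge\int Y_B(h_B)\,dQ-2t(\kappa+\|v\|_2)>0 .
\]
This contradiction proves \eqref{eq:one}.

\noindent\textbf{2. Removing $z(h)$.}
Take $t=6\sqrt L$. Apply \eqref{eq:one} to the pairs
\[
(b_S,0)\ \ (b\in\mathcal X),\qquad(0,Pe_i)\ \ (i\le m),\qquad(e_j,0)\ \ (j\in S),\qquad(\sigma,0),\qquad(0,w).
\]
There are at most $2e^{3L}$ pairs, so the total failure probability is at most $4e^{-6L}\le e^{-3L}$. For the first family we have $\kappa\le C_3\theta$. Applying \eqref{eq:one} to $h$ and $-h$ gives
\[
z(h)\le\max_{b\in\mathcal X}|\ip{b_S}h|+\|h_{S^c}\|_1
\le C_3\theta\rho(h)+12C_3\delta^2z(h)+\frac3K\rho(h).
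\]
The middle term is at most $z(h)/2$, so $z(h)\lesssim\delta\rho(h)/\sqrt L$. In other words, $N(b)\lesssim\delta/\sqrt L$ for all $b\in\mathcal X$. Substituting the bound on $z$ into \eqref{eq:one} gives
\[
N(q+B^Tv)\lesssim\alpha\|q\|_2+\delta\|v\|_2
\]
for every listed pair. These are the remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Fix $\delta$ so that $24C_3\delta^2\le1$ and $C_4\delta\le1/8$. If $\tau\ge1/\alpha$ is a power of two, then \eqref{eq:weak} holds by \eqref{eq:N}.

Suppose that \eqref{eq:weak} holds for some $\tau\ge2$. By Lemma~\ref{lem:amp}, $\mathcal G_\tau(1/8)$ has probability at least $1-e^{-3L}$. By \eqref{eq:N}, this event is contained in $\mathcal G_{\tau/2}(1/4)$. Lemma~\ref{lem:loo} then gives \eqref{eq:weak} for $\tau/2$, with the same constant $C_2$. By induction, \eqref{eq:weak} holds for $\tau=1$. Failure probabilities do not accumulate, because \eqref{eq:weak} is a statement about expectations.

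Lemma~\ref{lem:amp} now gives \eqref{eq:strong} for $\tau=1$, with probability at least $1-e^{-3L}\ge1-\eps$. On that event,
\[
\|h_S\|_2\le\sqrt s\,\|h_S\|_\infty\le C_4\theta\rho_1(h)\le\tfrac12\rho_1(h).
\]
Since $\rho_1(h)\le\|PBh\|_2+K\|h_{S^c}\|_1+\|h_S\|_2$, it follows that $\rho_1(h)\le2KV(h)$. Recall that $\theta K=\delta$ and $\delta K=\sqrt L$. Both $|\ip\sigma h|$ and $\|h_S\|_2$ are therefore at most $2C_4\delta V(h)\le V(h)/4$, and $|\ip w{Bh}|\le2C_4\sqrt L\|w\|_2V(h)$. This is \eqref{eq:key} with $C_1=2C_4$.
\end{proof}

\subsection{Special cases of analysis and discussion}

\textbf{The constructed dictionaries of \cite{TTTB}.}
In that model, $PB$ contains, up to scaling, a submatrix whose $r$ rows are independent draws from a bounded distribution with second moment matrix $\Sigma$. Multiplying these rows by independent signs centers them and leaves the kernel unchanged. So Theorem~\ref{thm:key}, with the identity projection on $\R^r$, gives
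\[
\max\{|\ip\sigma h|,\|h_S\|_2\}\le\tfrac14\|h_{S^c}\|_1\qquad\text{for all }h\in\ker(PB).
\]
The subspace hypothesis says that $2Gx^*=(AG^\dagger)^Tw$ for some $w\perp\col(B)$. As $G$ has full column rank there, $A^Tw=2G^TGx^*$. For feasible perturbations, $\ip w{Ad}=-\ip w{Bh}=0$. Lemma~\ref{lem:det} then gives unique recovery under \eqref{eq:rate}, for every $\lambda>0$.

For $m\le n$, the factor $\kappa_s\beta^2\log n$ in \cite[Theorem 7]{TTTB} is thus replaced by $\nu(\beta+\log n)$. In \cite{KG}, after a normalization, $\kappa_s$ serves as an upper bound for $\|(\Sigma^{-1})_{SS}\|$, which is at least $\nu$. The bound on $\|\Sigma^{-1}b_i\|_\infty$ assumed there is not needed here.

\medskip\noindent\textbf{The case $G=A$.}
Here every $x^*$ is admissible and $w^*=2Ax^*$. Let $B$ have isotropic rows of coherence $\mu$, and use the normalized dictionary $B/\sqrt m$ with $\lambda=1$. Condition \eqref{eq:lambda} becomes
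\[
\|Ax^*\|_2\le\frac1{8C_1}\sqrt{\frac{m}{\mu L}} .
\]
Unlike \cite[Theorem 8]{TTTB}, this requires no hypothesis on $B^TA$.

\medskip\noindent\textbf{Centering.}
For general $A$, the assumption $\E b_i=0$ cannot be dropped. Suppose that $A$ and the first column of $B$ both equal the all-ones vector, and take $x^*=0$ and $u^*=e_1$. The feasible pair $(t,(1-t)e_1)$ has a smaller objective for small $t>0$.

\subsection{Comparison to compressive sensing}

Condition \eqref{eq:rate} involves $A$ only through its rank. Part (a) below shows that the same rate is already necessary without a dense component. It is the Dirac comb example of \cite{CRT,CP}, in Walsh form. Part (b) shows that the logarithm in \eqref{eq:lambda} is necessary.

\begin{proposition}\label{prop:sharp}
Let $G$ be the identity.
\begin{enumerate}
\item[(a)] Let $2\le s<n$ be powers of two and let $\nu\ge1$. Take $A=0$ and $x^*=0$, so that $r=m$. There are a $(1,I/\nu)$-ensemble and an $s$-sparse $u^*$ for which unique recovery with probability $1-\eps$ requires $r\ge\frac14\nu s\log\frac{n}{s\eps}$.
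\item[(b)] Let $r\ge1$, $n\ge16r$, $k=\lfloor\log_2(n/(8r))\rfloor$ and $m=r+k$. Let $A=[e_1\cdots e_k]$, let $x^*$ be the all-ones vector, and let $B$ have independent uniform $\pm1$ entries. If $\lambda<\sqrt k\,\|w^*\|_2$, then for any $u^*$ the pair $(x^*,u^*)$ fails to minimize \eqref{eq:program} with probability at least $1/3$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Index the coordinates by $\mathbb F_2^{\log_2n}$. With probability $1/\nu$, let a row be a uniformly random Walsh character times a random sign. Otherwise let it be zero. Let $u^*$ be the indicator of a subspace $U$ of size $s$. Call a row informative if it is nonzero and its frequency lies in $U^\perp$. This has probability $1/(\nu s)$. All other rows annihilate the indicator of every coset of $U$.

If fewer than $\log_2(n/s)=\dim U^\perp$ rows are informative, then some $v\notin U$ is orthogonal to all their frequencies. The indicator of $U+v$ then has the same measurements and the same $\ell_1$ norm as $u^*$. So unique recovery with probability $1-\eps\ge1/2$ requires $r/(\nu s)\ge\frac12\log(n/s)$, by Markov's inequality. It also requires $\eps\ge(1-1/(\nu s))^r\ge e^{-2r/(\nu s)}$. Averaging the two lower bounds on $r$ proves the claim.

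(b) Here $\sqrt k\|w^*\|_2=2k$. If $(x^*,u^*)$ is a minimizer, there is a Lagrange multiplier $\xi$ with $A^T\xi=2x^*$ and $\|B^T\xi\|_\infty\le\lambda<2k$. The first $k$ entries of $\xi$ equal $2$. Let $\xi'\in\R^r$ consist of the others. Whenever a column of $B$ begins with $k$ ones, its remaining part must have negative inner product with $\xi'$.

The number of such columns is binomial with mean at least $8r$. By Chebyshev's inequality, it is at least $2r$ with probability at least $7/9$. In $\R^r$, any $2r$ hyperplanes through the origin determine at most $2^{2r-1}$ open cells \cite{Cover}. By sign symmetry, the remaining parts of $2r$ such columns lie in a common open half-space with probability at most $1/2$. The failure probability is therefore at least $7/18$.
\end{proof}

Part (a) matches \eqref{eq:rate} up to a constant when $m\le n$ and $s\le\sqrt n$. Part (b) matches \eqref{eq:lambda} up to a constant when $r\le\sqrt n$ and $\eps<1/3$ is fixed. Theorem~\ref{thm:main} cannot be deduced from the RIP of $PB$, since that property can fail at the rate \eqref{eq:rate} even when $A=0$ \cite{BLLMR}.

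\section{Conclusions}\label{sec:conclusion}

For any fixed dense dictionary $A$, program \eqref{eq:program} recovers both components as soon as the codimension of $\col(A)$ reaches the optimal sampling rate of ordinary compressive sensing. The dictionary $B$ need not be adapted to $A$, and the dense signal affects only the range of $\lambda$ that works.

The guarantee concerns one fixed pair $(x^*,u^*)$, and we have not tracked the constants. We do not know whether $\log(m+n)$ can be replaced by $\log n$ when $m$ is superpolynomial in $n$. Dictionaries that are learned jointly from data, as in the autoencoder of \cite{TTTB}, remain outside this analysis.

\end{document}
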